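# Sharp spatial normalisations in sup norm for every design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian regression over a known Hölder ball of smoothness $s$, given an arbitrary design of $n$ points in $[0,1]^d$, and ask which functions $r(x)$ can bound the error at all points simultaneously. To each finite measure $\nu$ we associate a normalisation $r_\nu$, the value of an optimal recovery problem with one constraint per scale. When $d=1$ or $s\le1$, the attainable normalisations are exactly those lying above some $r_\nu$, where the mass of $\nu$ is the error probability. This holds up to a factor $1+\varepsilon$ in the normalisation and a factor of order $\log^2n$ in the probability, which may range from $1/n$ to $1/4$. The same characterisation holds for testing, for all $d$ and $s$. For estimation with $d\ge2$ and $s>1$, it holds within a factor 2, which cannot be replaced by 1. We deduce, with the same factors, that every design has an optimal normalisation, provided the error probability also decreases faster than every power of $\log n$.

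## 1. Introduction

When data are unevenly spread, the accuracy of an estimator is better described by a function than by a number. We observe
$$Y_i=f(X_i)+\xi_i,\qquad 1\le i\le n,\tag{1.1}$$
where $n\ge2$ and the $\xi_i$ are i.i.d. $N(0,\sigma^2)$. The points $X_i\in[0,1]^d$ are arbitrary, and repetitions are allowed. If they are random, they are independent of the noise and all probabilities are conditional on them.

Gaïffas (2007) proposed to assess an estimator through $\sup_x|\hat f(x)-f(x)|/r(x)$, where the normalisation $r$ depends on $x$. For $d=1$ and an i.i.d. design whose density $\mu$ is Hölder and bounded away from zero, he obtained the normalisation
$$P\Big(\frac{\log n}{n\mu(x)}\Big)^{s/(2s+1)},\tag{1.2}$$
where $P$ is the constant of Korostelev (1993) and Donoho (1994a). He proved that it cannot be improved throughout any interval that is not too short. He left open whether an optimal normalisation exists when $\mu$ vanishes or explodes.

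Behind this lies a more basic question: given the design, which functions $r$ are attainable? The constraint is global, because errors at different points share one probability budget. We show that the ways of spending this budget are described by measures on the cube. The description is sharp at the level of constants and needs no assumption on the design. The existence of an optimal normalisation then follows from the maximal inequality.

## 2. Results

Let $s,L>0$, let $k$ be the largest integer smaller than $s$, and put $\alpha=s-k$. Fix a norm $\|\cdot\|$ on tensors of each order. The Hölder ball $\Sigma=\Sigma(s,L)$ consists of the functions $g\in C^k(\mathbb R^d)$ with
$$[g]:=\sup_{y\ne y'}\frac{\|D^kg(y)-D^kg(y')\|}{|y-y'|^\alpha}\le L.$$
A normalisation is any function $r:[0,1]^d\to[0,\infty]$.

- It is **$\delta$-attainable** if there is an estimator $\hat f$ such that, for every $f\in\Sigma$, we have $|\hat f(x)-f(x)|\le r(x)$ for all $x$ on an event of probability at least $1-\delta$.
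- It is **$\delta$-detectable** if some test of $f=0$ of level $\delta$ has power at least $3/4$ against every $f\in\Sigma$ such that $|f(x)|>r(x)$ for some $x$.

Let $B(x,h)$ be the closed Euclidean ball. The energy of $g$ at distance at least $h$ from $x$ is
$$E_g(x,h):=\frac1{2\sigma^2}\sum_{i:\,|X_i-x|\ge h}g(X_i)^2.$$
For a finite measure $\nu$ on $[0,1]^d$, of total mass $|\nu|$, we define
$$r_\nu(x):=\sup\Big\{g(x):\ g\in\Sigma,\ \ E_g(x,h)\le\log_+\frac1{\nu(B(x,h))}\ \text{ for all }h\ge0\Big\}.\tag{2.1}$$
A function satisfying these constraints is called *admissible* for $(\nu,x)$. Constants may depend on $s,d,L,\sigma$ and the tensor norms, but never on $n$, $\nu$ or the design.

**Theorem 1 (Upper bound).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for every design and every $\nu$, the normalisation $(1+\varepsilon)r_\nu$ is $\delta$-attainable by a linear estimator and is $\delta$-detectable, with $\delta=C_\varepsilon|\nu|\log n$.*

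Put $\kappa=1$ if $d=1$ or $s\le1$, and $\kappa=2$ otherwise.

**Theorem 2 (Lower bound).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that the following holds for every design and every $\delta\in[1/n,1/4]$.*

*(a) If $r$ is $\delta$-detectable, then $r_\nu\le(1+\varepsilon)r$ everywhere, for some $\nu$ with $|\nu|\le C_\varepsilon\delta\log^2n$.*

*(b) If $r$ is $\delta$-attainable, by any estimator, then $r_\nu\le(1+\varepsilon)\kappa r$ everywhere, for some $\nu$ with $|\nu|\le C_\varepsilon\delta\log^2n$.*

The distinction between the two values of $\kappa$ is real.

**Proposition 1.** *Let $d\ge2$ and $s>1$. There are $c>0$, a sequence of designs with $n\to\infty$, and $n^{-c}$-attainable normalisations $r_n$ with the following property. Whenever $|\nu_n|\to0$, for large $n$ there is a point $x$ with $0<r_n(x)<\infty$ and $r_{\nu_n}(x)\ge\frac54r_n(x)$.*

The mass of $\nu$ enters (2.1) through its logarithm. The logarithmic factors in theorems 1 and 2 are therefore absorbed by $\varepsilon$ as soon as
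$$\delta_n\ge1/n,\qquad \log(1/\delta_n)/\log\log n\to\infty.\tag{2.2}$$

**Theorem 3 (Optimal normalisation).** *Assume (2.2). Let $\pi$ be any probability measure on $[0,1]^d$, for instance Lebesgue measure, and put $r_n^*:=r_{\delta_n\pi}$. For $\varepsilon\in(0,1)$ and $n$ large enough, uniformly in the design and in $\pi$:*

*(a) $(1+\varepsilon)r_n^*$ is $\delta_n$-attainable;*

*(b) every $\delta_n$-attainable $r$ satisfies $\kappa r\ge(1-\varepsilon)r_n^*$ outside a set of $\pi$-measure at most $\delta_n^{\varepsilon/2}$.*

In dimension one, every design thus has a normalisation that is valid everywhere and whose constant can be improved only on a set of vanishing measure.

## 3. Discussion

**Literature.** Exact constants in sup norm were found for regular designs or white noise by Korostelev (1993) and Donoho (1994a), and for positive design densities by Bertin (2004) and Gaïffas (2007). For testing, see Lepski and Tsybakov (2000), and Dümbgen and Spokoiny (2001), whose critical values also depend on the scale. Rates for particular families of degenerate designs, without constants, appear in Gaïffas (2009), Antoniadis, Pensky and Sapatinas (2011), and Schmidt-Hieber and Zamolodtchikov (2024). At a single point, Donoho (1994b) treats arbitrary designs through the modulus of continuity, which is (2.1) with $\nu$ concentrated at $x$.

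The use of a measure to share a probability budget among scales comes from majorising measures; see Talagrand (1987), and Xu (2026) for pointwise envelopes of Gaussian fields. That theory bounds a given process up to constant factors. Here the process has to be chosen along with the estimator, and the constant has to be preserved.

**Optimal recovery.** Where the design is locally uniform, (2.1) reduces to the classical problem
$$\varphi_s(0):=\sup\{\varphi(0):\varphi\in\Sigma(s,1),\ \textstyle\int\varphi^2\le1\}.$$
We write $\Delta_x$ for the unit mass at $x$.

**Proposition 2.** *Let $x_n\in[0,1]^d$ and $h_n,\ell_n>0$. Suppose that*
$$m_n:=\frac{L^2h_n^{2s}}{2\sigma^2\ell_n}\sum_i\Delta_{(X_i-x_n)/h_n}$$
*converges vaguely to Lebesgue measure, and that $-\log\nu_n(B(x_n,th_n))\sim\ell_n$ for each $t>0$. Then $r_{\nu_n}(x_n)\sim\varphi_s(0)Lh_n^s$.*

**Vanishing and exploding densities.** Take $d=1$ and an i.i.d. design with density $\mu(x)=(\beta+1)x^\beta$, where $\beta>-1$. Choose $\pi(dx)=dx/(x\log^2(e/x))$, and $\delta_n$ satisfying (2.2) with $\log(1/\delta_n)=o(\log n)$. Each interval $[x,2x]$ with $1/n\le x\le1/2$ has $\pi$-measure at least $c/\log^2n$. Hence theorem 3(b) applies to all but a vanishing fraction of every such interval.

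Let $x=n^{-a}/2$ with $0\le a<1/(2s+1+\beta)$. Define $\ell_n$ and $h_n$ by
$$(2s+1)\ell_n=\log\big(n\mu(x)x^{2s+1}\big),\qquad L^2h_n^{2s+1}n\mu(x)=2\sigma^2\ell_n.$$
The law of large numbers and proposition 2 give, in probability,
$$r_n^*(x)\sim P\Big(\frac{\log(n\mu(x)x^{2s+1})}{n\mu(x)}\Big)^{s/(2s+1)},\qquad P=\varphi_s(0)L^{\frac1{2s+1}}\Big(\frac{2\sigma^2}{2s+1}\Big)^{\frac s{2s+1}}.$$
For $a=0$ this agrees with (1.2). For $a>0$ and $\beta\ne0$ its order differs from the classical rate, as Gaïffas expected.

**Limitations.** The estimator uses $s$, $L$ and $\sigma$. The lower bounds concern procedures that are valid given the design. We do not know whether the powers of $\log n$ are the best possible, nor the best value of $\kappa$ when $d\ge2$ and $s>1$.

## 4. Construction of an estimator

Dividing the data by $\sigma$ and rescaling the tensor norm, we take $\sigma=L=1$. We write $\mathbf g=(g(X_i))_{i\le n}$, and $J_zg$ for the Taylor polynomial of degree $k$ of $g$ at $z$. A function acts on $\mathbb R^n$ by multiplication by its values at the design points.

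Fix a small $\eta\in(0,1/8)$. Constants $C$ do not depend on $\eta$, while constants $C_\eta$ may. Choose an integer $K\ge1/\eta$ and a smooth radial function $\theta:\mathbb R^d\to[0,1]$ with
$$\theta=0\text{ on }B(0,1/K),\qquad\theta=1\text{ outside }B(0,1),\qquad\|D^i\theta(y)\|\le\eta|y|^{-i}\quad(1\le i\le k+1).$$
A fixed smooth function of $\log|y|/\log K$ has these properties when $K$ is large.

The first lemma is proved at the end of section 5.

**Lemma 1.** *Let $z\in\mathbb R^d$, $\chi:\mathbb R^d\to[0,1]$ and $\lambda>0$. There is an orthogonal projection $\Pi$ of $\mathbb R^n$, of rank at most $C_\eta$, with the following property. For every $g\in\Sigma$ with $|\Pi\sqrt\chi\,\mathbf g|\le\lambda$, there is a function $u$ with*
$$J_zu=J_zg,\qquad[u]\le1+\eta,\qquad|\sqrt\chi\,\mathbf u|\le(1+\eta)\big(|\Pi\sqrt\chi\,\mathbf g|+\eta\lambda\big).$$

Theorem 1 is trivial if $\nu=0$. Otherwise we add $|\nu|$ times Lebesgue measure to $\nu$, which doubles the mass and can only decrease $r_\nu$. By enlarging $C_\varepsilon$, we may also assume $|\nu|\le e^{-\ell_0}$, where $\ell_0\ge1$ is a large constant depending on $\eta$.

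Put $t_m=\sqrt d\,K^{-2m}$. Let $M$ be the first $m\ge1$ with $t_m^s\le\eta n^{-1/2}$, so that $M\le C_\eta\log n$. For $1\le m\le M$, consider the nested partitions of $[0,1]^d$ into cubes of side $K^{-2m-4}$. For a cube $Q$ of generation $m$ and centre $z_Q$, define
$$\ell(Q)=-\log\nu\big(B(z_Q,3t_{m-1})\big),\qquad
\theta_Q=\begin{cases}\theta((\cdot-z_Q)/t_m)&\text{if }m<M,\\ 1&\text{if }m=M.\end{cases}$$
Then $\ell_0\le\ell(Q)<\infty$, and $\ell$ does not decrease from a cube to its children.

Call $\lfloor\eta^{-1}\log\ell(Q)\rfloor$ the *class* of $Q$, and let $Q^-$ be the smallest ancestor of $Q$ of lower class. Put $\chi_Q=\theta_Q-\theta_{Q^-}$, with $\theta_{Q^-}=0$ if there is no such ancestor. This function is nonnegative, since $\theta_Q=1$ wherever $\theta_{Q^-}>0$. Let $\Pi_Q$ be the projection of lemma 1 for $(z_Q,\chi_Q,2\sqrt{\ell(Q)})$.

The *chain* of $Q$ is the maximal sequence $Q_1\supset\dots\supset Q_p=Q$ with $Q_{j-1}=Q_j^-$. Define
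$$T_Q(v)=\sum_{j=1}^p\big|\Pi_{Q_j}\sqrt{\chi_{Q_j}}\,v\big|^2,\qquad
\mathcal A=\{v\in\mathbb R^n:T_Q(v)\le2(1+\eta)\ell(Q)\text{ for all }Q\},$$
$$w(x)=\sup\{g(x):g\in\Sigma,\ \mathbf g\in\mathcal A\}.$$

The set $\mathcal A$ is a closed symmetric convex neighbourhood of $0$. Let $|\cdot|_{\mathcal A}$ be its gauge. If $w(x)<\infty$, then $|g(x)|\le w(x)\max([g],|\mathbf g|_{\mathcal A})$ whenever $[g]<\infty$. As usual in optimal recovery (Micchelli and Rivlin, 1977), we extend the functional $(g,\mathbf g)\mapsto g(x)$ to all pairs $(g,v)$ by the Hahn–Banach theorem. This gives $a_x\in\mathbb R^n$ with
$$\sup_{g\in\Sigma}|g(x)-\langle a_x,\mathbf g\rangle|+\sup_{v\in\mathcal A}|\langle a_x,v\rangle|\le w(x).\tag{4.1}$$
The estimator is $\hat f(x)=\langle a_x,Y\rangle$, with $a_x=0$ when $w(x)=\infty$. The test rejects when $Y\notin\mathcal A$.

## 5. Proof of theorem 1

**Step 1: the noise.** Along a chain, $\sum_j\chi_{Q_j}\le1$, so $0\le T_Q(v)\le|v|^2$. The chain of $Q$ has at most $1+\eta^{-1}\log\ell(Q)$ members, so $T_Q$ has rank $q\le C_\eta(1+\log\ell(Q))$. Thus $T_Q(\xi)$ is stochastically dominated by a chi-square variable with $q$ degrees of freedom.

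Such a variable exceeds $q+2\sqrt{q\ell}+2\ell$ with probability at most $e^{-\ell}$ (Laurent and Massart, 2000). For $\ell_0$ large, it follows that
$$\mathbb P\{T_Q(\xi)>2(1+\eta)\ell(Q)\}\le e^{-\ell(Q)}.$$
Within one generation, each point lies in at most $C_\eta$ of the balls defining $\ell$. Therefore
$$\mathbb P\{\xi\notin\mathcal A\}\le C_\eta M|\nu|\le C_\eta|\nu|\log n.\tag{5.1}$$

**Step 2: gluing across scales.** We need the following lemma, proved below. It is a higher-order form of the annular decomposition of Kalton (2004).

**Lemma 2.** *Let $x\in\mathbb R^d$. For $1\le j<p$, let $\tau_j>0$ and $|z_j-x|\le\tau_j/K^2$, with successive ratios $\tau_{j+1}/\tau_j\le K^{-2}$. Put $\theta_j=\theta((\cdot-z_j)/\tau_j)$, $\theta_0=0$ and $\theta_p=1$. Let $u_1,\dots,u_p\in\Sigma$ satisfy*
$$\|D^i(u_{j+1}-u_j)(x)\|\le(\tau_j/K^2)^{s-i}\qquad(0\le i\le k,\ 1\le j<p).$$
*Then $G=\sum_j(\theta_j-\theta_{j-1})u_j$ satisfies $[G]\le1+C\eta^{\alpha/4}$, where $C$ does not depend on $p$.*

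Fix $x$, and $g\in\Sigma$ with $\mathbf g\in\mathcal A$. Let $Q_1,\dots,Q_p$ be the chain of the cube of generation $M$ containing $x$. We index by $j$ the objects attached to $Q_j$, and put $\tau_j=t_m$ if $Q_j$ has generation $m$.

Since $|\Pi_j\sqrt{\chi_j}\,\mathbf g|^2\le T_{Q_j}(\mathbf g)\le4\ell_j$, lemma 1 provides functions $u_j$. We have $J_{z_j}(u_j-g)=0$ and $|z_j-x|\le\tau_j/K^4$, so Taylor's formula gives
$$\|D^i(u_j-g)(x)\|\le C(\tau_j/K^4)^{s-i}\qquad(0\le i\le k).$$
For small $\eta$, lemma 2 therefore applies to the functions $u_j/(1+\eta)$. Put $G=\sum_j\chi_ju_j$. Since $G(x)=u_p(x)$, we obtain
$$[G]\le1+C\eta^{\alpha/4},\qquad|G(x)-g(x)|\le Ct_M^s\le C\eta n^{-1/2}.\tag{5.2}$$

**Step 3: the energy of $G$.** The classes along the chain are distinct, so $\sum_{i\le j}\ell_i\le C\ell_j/\eta$. Lemma 1 and Minkowski's inequality give
$$\Big(\sum_{i\le j}|\sqrt{\chi_i}\,\mathbf u_i|^2\Big)^{1/2}\le(1+\eta)\Big(T_{Q_j}(\mathbf g)^{1/2}+2\eta\Big(\sum_{i\le j}\ell_i\Big)^{1/2}\Big)\le(1+C\sqrt\eta)\sqrt{2\ell_j}.\tag{5.3}$$

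If $h>2t_0$, then $E_G(x,h)=0$. Otherwise, let $m$ be the first generation with $2t_m\le h$, or $m=M$ if there is none. Let $Q$ be the cube of generation $m$ containing $x$. Since $h\le2t_{m-1}$, we have $\ell(Q)\le-\log\nu(B(x,h))$.

Let $Q_j\subset Q$ be the member of the chain in the same class as $Q$. Then $\ell_j\le e^\eta\ell(Q)$, and $\theta_{Q_j}=1$ on $\{y:|y-x|\ge h\}$. On this set, convexity gives $G^2\le\sum_{i\le j}\chi_iu_i^2$. By (5.3),
$$E_G(x,h)\le(1+C\sqrt\eta)\log\frac1{\nu(B(x,h))}.$$
Hence $G/(1+C\eta^{\alpha/4})$ is admissible for $(\nu,x)$. So is the constant function $n^{-1/2}$, which shows that $r_\nu(x)\ge n^{-1/2}$. With (5.2), this proves
$$w(x)\le(1+C\eta^{\alpha/4})\,r_\nu(x).\tag{5.4}$$

**Step 4: conclusion.** On the event $\{\xi\in\mathcal A\}$, (4.1) gives $|\hat f-f|\le w$ everywhere. For $\eta$ small, (5.1) and (5.4) prove the assertion on estimation. The level of the test is also given by (5.1).

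Suppose that $f\in\Sigma$ and $|f(x)|>(1+\eta)w(x)$. Then $\mathbf f\notin(1+\eta)\mathcal A$, so for some $Q$,
$$T_Q(\mathbf f)^{1/2}>(1+\eta)\sqrt{2(1+\eta)\ell(Q)}.$$
By the Cauchy–Schwarz inequality for $T_Q$, we have $T_Q(Y)^{1/2}\ge T_Q(\mathbf f)^{1/2}+Z$, where $Z$ is centred Gaussian with variance at most one. The test therefore accepts with probability at most $e^{-\eta^2\ell_0}\le1/4$. ∎

**Proof of lemma 1.** For $t\in\{\eta\lambda,2\eta\lambda,\dots,\lceil1/\eta\rceil\eta\lambda\}$, define a seminorm on the polynomials of degree at most $k$ by
$$N_t(P)=\inf\{\max([u],|\sqrt\chi\,\mathbf u|/t):J_zu=P\}.$$
The dimension of this space depends only on $d$ and $k$. A net of the dual unit ball therefore gives at most $C_\eta$ linear forms $a$ such that $|a|\le N_t\le(1+\eta/2)\max_a|a|$. As in (4.1), each of these forms has a vector $v_a\in\mathbb R^n$ with $t|v_a|\le1$ and
$$|a(J_zu)-\langle v_a,\sqrt\chi\,\mathbf u\rangle|\le(1-t|v_a|)[u]\quad\text{whenever }[u]<\infty.$$
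Let $\Pi$ project onto the span of all the $v_a$, for all $t$.

Given $g$, take the smallest $t$ with $t\ge|\Pi\sqrt\chi\,\mathbf g|$. The forms attached to this $t$ satisfy $|a(J_zg)|\le1$. Thus $N_t(J_zg)<1+\eta$, which provides $u$. ∎

**Proof of lemma 2.** Take $x=0$, and put $v_j=u_{j+1}-u_j$ and $\chi_j=\theta_j-\theta_{j-1}$. The derivatives of $\theta_j$ are supported in
$$Z_j=\{\tau_j/(2K)\le|y|\le2\tau_j\},$$
where $\|D^i\theta_j(y)\|\le C\eta|y|^{-i}$. These shells are disjoint, and the $\chi_j$ form a nonnegative partition of unity. Taylor's formula gives
$$\|D^iv_j(y)\|\le C(|y|+\tau_j/K^2)^{s-i}\qquad(0\le i\le k).$$

From $G=u_p-\sum_{j<p}\theta_jv_j$ we get $D^kG=H+R$. Here $H=\sum_j\chi_jD^ku_j$, and $R$ collects the terms in which some $\theta_j$ is differentiated. The bounds above give
$$\|R(y)\|\le C\eta|y|^\alpha,\qquad\|DR(y)\|\le C\eta|y|^{\alpha-1}.$$
Hence $R$ has Hölder constant at most $C\eta$: use the second bound when $|y-y'|\le|y|/2$, and the first otherwise.

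For $0<|y'|\le|y|$,
$$H(y)-H(y')=\sum_j\chi_j(y)\big(D^ku_j(y)-D^ku_j(y')\big)-\sum_{j<p}\big(\theta_j(y)-\theta_j(y')\big)D^kv_j(y').$$
The first sum has norm at most $|y-y'|^\alpha$. In the second, only shells meeting $\{|y'|\le|\cdot|\le|y|\}$ contribute. There are at most $2+\log(|y|/|y'|)$ of them, and each has $\tau_j/K^2\le2\eta|y|$. Summing over these shells,
$$S:=\sum\|D^kv_j(y')\|\le C|y'|^\alpha\big(2+\log(|y|/|y'|)\big)+C(\eta|y|)^\alpha.$$
If $|y'|\le\sqrt\eta\,|y|$, then $S\le C\eta^{\alpha/4}|y-y'|^\alpha$. Otherwise $S\le C|y|^\alpha$ and, since $\theta$ is radial,
$$|\theta_j(y)-\theta_j(y')|\le C\eta|y-y'|/|y'|\le C\sqrt\eta\,|y-y'|/|y|.$$
In both cases the second sum has norm at most $C\eta^{\alpha/4}|y-y'|^\alpha$. The case $y'=0$ follows by continuity. ∎

## 6. Proof of theorem 2

Fix $\gamma\in(0,1/4)$, small in terms of $\varepsilon$.

### Part (a)

We combine linear programming duality with a truncated second moment argument; for the latter technique, see Ingster and Suslina (2003). Put $\Lambda=4\log n$, and let $\mathcal B$ be the set of pairs $(x,g)$ with $g\in\Sigma$, $g(x)>r(x)$ and $|\mathbf g|^2\le\Lambda$. For such a pair, write $E_i=E_g(x,|X_i-x|)$ and
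$$W_{x,g}(i)=e^{(1+\gamma)E_i}\,\mathbf 1\{E_i>0\}.$$

**Step 1: a bound for every prior.** We show that every finitely supported probability $\varpi$ on $\mathcal B$ satisfies
$$\max_i\int W_{x,g}(i)\,d\varpi\ge\frac{c_\gamma}{\delta\Lambda^2}.\tag{6.1}$$

Let $\mathcal L(v)=\exp(\langle v,Y\rangle-|v|^2/2)$. Let $\mathbf g^h$ be $\mathbf g$ with the coordinates such that $|X_i-x|<h$ set to zero. With $b=\gamma^{-1}\log20$, define
$$\Gamma_{x,g}=\{\log\mathcal L(\mathbf g^h)\le(1+\gamma)E_g(x,h)+b\ \text{ for all }h\}.$$
Under $\mathbb P_g$ we have $\log\mathcal L(\mathbf g^h)=E_g(x,h)+\langle\mathbf g^h,\xi\rangle$. As $h$ decreases, $\exp(\gamma\langle\mathbf g^h,\xi\rangle-\gamma^2E_g(x,h))$ is a martingale with mean one. Hence $\mathbb P_g(\Gamma_{x,g}^c)\le1/20$.

Put $\tilde{\mathcal L}=\int\mathcal L(\mathbf g)\mathbf 1_{\Gamma_{x,g}}\,d\varpi$. Its $\mathbb P_0$-integral over the rejection region is at least $3/4-1/20$. By the Cauchy–Schwarz inequality,
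$$0.49\le\delta\,\mathbb E_0\tilde{\mathcal L}^2.\tag{6.2}$$

Consider two pairs $(x,g)$ and $(z,u)$. Let $h$ be the smallest radius with $\sum_{X_i\in B(z,h)}g(X_i)^2>1/(4\Lambda)$, or $h=\infty$ if there is none. The vector $\mathbf u-\mathbf u^h$ is supported in the open ball of radius $h$ about $z$, so $\langle\mathbf g,\mathbf u-\mathbf u^h\rangle\le1/2$. Thus
$$\mathcal L(\mathbf u)=\mathcal L(\mathbf u^h)\mathcal L(\mathbf u-\mathbf u^h),\qquad\mathbb E_0[\mathcal L(\mathbf g)\mathcal L(\mathbf u-\mathbf u^h)]\le\sqrt e.$$
If $\mathbf u^h=0$, then $\mathcal L(\mathbf u^h)=1$. Otherwise $W_{z,u}(i)\ge e^{(1+\gamma)E_u(z,h)}$ for all $X_i\in B(z,h)$, and so on $\Gamma_{z,u}$,
$$\mathcal L(\mathbf u^h)\le e^be^{(1+\gamma)E_u(z,h)}\le4\Lambda e^b\sum_ig(X_i)^2W_{z,u}(i).$$
Integrating over both pairs gives
$$\mathbb E_0\tilde{\mathcal L}^2\le\sqrt e\Big(1+4e^b\Lambda^2\max_i\int W_{z,u}(i)\,d\varpi\Big).$$
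Since $\delta\sqrt e<0.42$, this and (6.2) prove (6.1).

**Step 2: the measure.** By (6.1), the minimax theorem for finite games and compactness of the simplex, there are weights $p_i\ge0$ such that
$$\sum_ip_i\le C_\gamma\delta\Lambda^2,\qquad\sum_ip_iW_{x,g}(i)\ge2/\gamma\quad\text{for all }(x,g)\in\mathcal B.\tag{6.3}$$
If $\mathcal B$ is empty, take $p_i=0$. Put $\nu=\sum_i(p_i+\delta/n)\Delta_{X_i}$.

Suppose that $g_0$ is admissible for $(\nu,x)$ and that $g_0(x)>(1+\gamma)r(x)$. Taking for $h$ the distance from $x$ to the design gives $|\mathbf g_0|^2\le2\log(n/\delta)\le\Lambda$. So $g=g_0/(1+\gamma)$ satisfies $(x,g)\in\mathcal B$.

Let $F_i=\nu(B(x,|X_i-x|))$. Admissibility gives $W_{x,g}(i)\le F_i^{-1/(1+\gamma)}\mathbf 1\{F_i<1\}$. Since $\sum_{i:F_i\le t}p_i\le t$ for all $t$, we obtain
$$\sum_ip_iW_{x,g}(i)\le\int_0^1t^{-1/(1+\gamma)}dt=\frac{1+\gamma}\gamma.$$
This contradicts (6.3). Hence $r_\nu\le(1+\gamma)r$. ∎

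### Part (b)

If $r$ is $\delta$-attainable, then $2r$ is $\delta$-detectable: accept on the event where the estimator succeeds for $f=0$. Part (a) thus settles the case $\kappa=2$.

Assume now that $d=1$ or $s\le1$, and put
$$\rho(x,g)=\max_{0\le i\le k}\|D^ig(x)\|^{1/(s-i)}.$$
The assumption is used only in the next lemma, proved at the end of the section.

**Lemma 3.** *Let $d=1$ or $s\le1$. There is $c_0\in(0,1)$ such that, for all $g\in\Sigma$ and all $x$, some polynomial $P$ of degree at most $k$ satisfies $|g-P|\le|g|/2$ on $B(x,c_0\rho(x,g))$.*

We also use two facts that hold for all $d$ and $s$.

- *Cutting off.* If $g\in\Sigma$ and $\rho(x,g)\le\rho$, there is $\tilde g\in\Sigma$ supported in $B(x,C_\gamma\rho)$, with $|\tilde g|\le|g|$ and $\tilde g(x)=g(x)/(1+\gamma)$. To see this, apply lemma 2 with $u_1=0$, $u_2=g$, $z_1=x$ and $\tau_1=K^2\rho$, and divide by $1+\gamma$.
- *Adding.* If functions of $\Sigma$ are supported in balls of radius $T$ whose centres are at least $(2+2^{1/\alpha})T$ apart, then every signed sum of them is in $\Sigma$. Indeed, their $k$-th derivatives are bounded by $T^\alpha$.

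**Step 1: counting.** Comparing two opposite constant functions shows that $r\ge\frac12n^{-1/2}$. Consider the pairs $(x,g)$ with $g\in\Sigma$ and $g(x)>(1+\gamma)r(x)$. They have $\mathbf g\ne0$, since otherwise $g$ and $-g$ would be indistinguishable.

The *type* of such a pair is $(q,\rho)$, where $q=1+\lfloor|\mathbf g|^2/2\rfloor$ and $\rho$ is the largest integer power of 2 not exceeding $\min(1,\rho(x,g))$. The lower bound on $r$ leaves at most $C\log n$ values of $\rho$.

For each type, partition $[0,1]^d$ into equal cubes whose diameter is comparable to $\rho$ and at most $c_0\rho/4$. Mark the cubes that contain the point $x$ of a pair of this type, and let $N$ be their number. We claim that
$$N\le C_\gamma\delta\sqrt q\,e^q.\tag{6.4}$$

Suppose $N\ge1$. If $\rho<1$, then $\rho(x,g)<2\rho$. We can then select $N'\ge N/C_\gamma$ well separated pairs and cut them off. This gives functions $\tilde g_l$ with disjoint supports, with all signed sums in $\Sigma$, and with
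$$\tilde g_l(x_l)>r(x_l),\qquad|\tilde{\mathbf g}_l|^2\le2q.$$
If $\rho=1$, then $N\le C$, and a single pair without cut-off has the same properties.

Take $f=\sum_l\pm\tilde g_l$ with independent uniform signs. The signs of the $\hat f(x_l)$ recover them all with probability at least $1-\delta$. The Bayes rule does so with probability
$$\prod_l\Phi(|\tilde{\mathbf g}_l|)\le\exp\big(-N'\Phi(-\sqrt{2q})\big),$$
where $\Phi$ is the standard normal distribution function. Hence $N'\Phi(-\sqrt{2q})\le2\delta$, which gives (6.4).

**Step 2: the measure.** For a marked cube $Q$ with centre $z_Q$, let $Q^*=B(z_Q,c_0\rho/2)$. Let $H$ be the hat matrix of polynomial regression of degree $k$ on the design points in $Q^*$, and put
$$\nu_Q=\Delta_{z_Q}+\sum_{X_i\in Q^*}H_{ii}\Delta_{X_i},\qquad
\nu=\frac{9e^2}\gamma\sum_{(q,\rho)}\ \sum_{Q\text{ marked}}e^{-(1+\gamma)q}\,\nu_Q.$$
The trace of $H$ is bounded, so (6.4) gives $|\nu|\le C_\gamma\delta\log n$.

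Suppose that $g_0$ is admissible for $(\nu,x)$ and that $g_0(x)>(1+\gamma)(1+2\gamma)r(x)$. Put $g=g_0/(1+2\gamma)$ and $E=|\mathbf g|^2/2>0$. Let $(q,\rho)$ be the type of $(x,g)$, and let $Q$ be the marked cube containing $x$. Lemma 3 applies on $Q^*$, so for $X_i\in Q^*$,
$$g(X_i)^2\le4P(X_i)^2\le4H_{ii}\sum_{X_j\in Q^*}P(X_j)^2\le9H_{ii}|\mathbf g|^2.\tag{6.5}$$

Let $h$ be the smallest radius with $\sum_{X_i\in B(x,h)}g(X_i)^2\ge\gamma|\mathbf g|^2$. Then $E_g(x,h)\ge(1-\gamma)E$. If $h\ge c_0\rho/4$, the ball $B(x,h)$ contains $z_Q$. Otherwise it lies in $Q^*$, and (6.5) applies. In both cases $\nu_Q(B(x,h))\ge\gamma/9$, and therefore $\nu(B(x,h))\ge e^{-(1+\gamma)E}$.

Admissibility of $g_0$ now gives $(1+2\gamma)^2(1-\gamma)\le1+\gamma$, which is false. Thus $r_\nu\le(1+\gamma)(1+2\gamma)r$. ∎

**Proof of lemma 3.** If $s\le1$, take $P=g(x)$. Let $d=1$, put $\rho=\rho(x,g)$, and let $j$ attain the maximum defining $\rho$. For small $c_0$, Taylor's formula gives, on $I=B(x,c_0\rho)$,
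$$|g^{(j)}|\ge c\rho^{s-j},\qquad|(g-J_xg)^{(j)}|\le C(c_0\rho)^{s-j}.$$

There are $z_1,\dots,z_j\in I$ such that
$$|g(y)|\ge\frac{2^{-j}}{j!}\min_I|g^{(j)}|\prod_{l=1}^j|y-z_l|\qquad(y\in I).$$
We prove this by induction on $j$, the case $j=0$ being trivial. Let $z_1$ minimise $|g|$ on $I$. Then
$$2|g(y)|\ge|g(y)-g(z_1)|=|y-z_1||g_1(y)|,\qquad g_1(y)=\int_0^1g'(z_1+t(y-z_1))\,dt,$$
and $|g_1^{(j-1)}|\ge j^{-1}\min_I|g^{(j)}|$. The induction hypothesis applies to $g_1$.

Let $P$ be $J_xg$ plus the Hermite interpolant of $g-J_xg$ at $z_1,\dots,z_j$. The remainder formula gives
$$|g(y)-P(y)|\le\frac C{j!}(c_0\rho)^{s-j}\prod_l|y-z_l|,$$
which is at most $|g(y)|/2$ when $c_0$ is small. ∎

## 7. Proofs of theorem 3 and of the propositions

**Proof of theorem 3.** Multiplying the energy bounds in (2.1) by $A\ge1$ multiplies the supremum by at most $\sqrt A$. Hence $\nu=\delta_n^{1+\gamma}\pi$ satisfies $r_\nu\le\sqrt{1+\gamma}\,r_n^*$. By (2.2), $C_\gamma|\nu|\log n\le\delta_n$ for large $n$. Theorem 1, with $\gamma$ small, gives (a).

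For (b), theorem 2 provides $\nu$ with $r_\nu\le(1+\gamma)\kappa r$ and $|\nu|\le C_\gamma\delta_n\log^2n$. The maximal inequality for arbitrary finite measures on $\mathbb R^d$ (Mattila, 1995, theorem 2.19) states that
$$\pi\{x:\nu(B(x,h))>t\,\pi(B(x,h))\text{ for some }h>0\}\le C|\nu|/t.$$
Take $t=\delta_n^{1-\varepsilon}$. For large $n$, this set has measure at most $\delta_n^{\varepsilon/2}$. Outside it, $\nu(B(x,h))\le t\pi(B(x,h))$ for all $h>0$, and hence also for $h=0$. There we have $r_\nu\ge r_{t\pi}\ge\sqrt{1-\varepsilon}\,r_n^*$. It remains to take $\gamma$ small. ∎

**Proof of proposition 1.** Let $e_1,\dots,e_d$ be the canonical basis, and put
$$c_*=\sup\{\varphi(0):\varphi\in\Sigma,\ \varphi(je_1)=0\text{ for }1\le j\le k+1\}.$$
This number is positive, and it is finite by Rolle's theorem. For large $N$, put $N_1=\lceil N^{6s}\rceil$ and $\tau=(\log N/(2N_1))^{1/2}$, and define $h$ by $c_*h^s=\tau$. Then $h=o(N^{-2})$ and $\tau=o(h)$.

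For $1\le l\le N$, let $z_l=lN^{-2}e_1$ and $x_l=z_l+\tau e_d$. The design consists of:

- $N_1$ observations at each $x_l$;
- $NN_1$ observations at each $z_l+jhe_1$, for $1\le j\le k+1$;
- one observation at each point of a fixed set $U$, unisolvent for polynomials of degree $k$.

The size $n$ is polynomial in $N$.

*The estimator.* The statements in this part hold with probability at least $1-N^{-c}$, uniformly in $f\in\Sigma$. Subtract the polynomial interpolating the data on $U$, and condition on those data. We may then assume that the derivatives of $f$ up to order $k$ are $O(\log N)$ on the cube. Thus $\partial_df=\partial_df(0)+o(1)$ on the segments $[z_l,x_l]$.

Extrapolate the sample means at the points $z_l+jhe_1$ to $z_l$ by a polynomial of degree $k$ in the first coordinate. Subtract the result from the sample mean at $x_l$, and divide by $\tau$. This gives $y_l=\vartheta_l+\zeta_l$, where the $\zeta_l$ are i.i.d. $N(0,(2+o(1))/\log N)$. By the definition of $c_*$,
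$$|\vartheta_l-\partial_df(0)|\le1+o(1).$$
The noise in the extrapolation is uniformly $o(\tau)$, so estimating $f(x_l)/\tau$ amounts to estimating $\vartheta_l$.

The average of the $y_l$ estimates that of the $\vartheta_l$ within $o(1)$. After centring, we may therefore suppose that the $\vartheta_l$ lie in an interval of length $2+o(1)$ containing $0$. Gaussian concentration and the symmetry of $\zeta$ give
$$\max_l|\zeta_l|\le2.01,\qquad\max_l|\vartheta_l-\zeta_l|\le\max_l|\vartheta_l+\zeta_l|+0.01.$$

If $\max_l|y_l|\le3$, estimate $\vartheta_l$ by $y_l/2$. The error is $|\vartheta_l-\zeta_l|/2\le1.51$. If some $y_l>3$, then the corresponding $\vartheta_l$ exceeds $0.99$, so all the $\vartheta_l$ lie in $[-1.02,2.02]$. In that case estimate them all by $1/2$. The remaining case is symmetric. Hence the normalisation $r_n$ equal to $1.55\tau$ at the $x_l$, and to $\infty$ elsewhere, is $n^{-c}$-attainable for some $c>0$.

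*The value of $r_\nu$.* By cutting off, choose a compactly supported $\varphi\in\Sigma$ that vanishes at $e_1,\dots,(k+1)e_1$ and has $\varphi(0)=0.99c_*$. Given $\nu$ with $|\nu|\to0$, choose $l$ with $\nu(\{x_l\})\le1/N$. Put $a=h^s\varphi(\tau e_d/h)/\tau$, which tends to $0.99$, and
$$g(y)=a\langle y,e_d\rangle+h^s\varphi\Big(\frac{y-z_l}h\Big)-\sum_{l'\ne l}h^s\varphi\Big(\frac{y-z_{l'}}h\Big).$$
The bumps are well separated and $s>1$, so $g\in\Sigma$.

The function $g$ equals $2a\tau$ at $x_l$, is bounded on $U$, and vanishes at all other design points. Thus $E_g(x_l,t)\le C$ for $t>0$, and $E_g(x_l,0)\le a^2\log N+C\le\log N$. So $g$ is admissible for large $N$, and
$$r_\nu(x_l)\ge1.97\tau\ge\tfrac54r_n(x_l).\qquad∎$$

**Proof of proposition 2.** We return to general $L$ and $\sigma$. Write $g=Lh_n^sG((\cdot-x_n)/h_n)$ with $G\in\Sigma(s,1)$. Then
$$E_g(x_n,th_n)=\ell_n\int_{|y|\ge t}G^2dm_n.$$
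If $G$ has compact support and $\int G^2<1$, then $g$ is admissible for large $n$. By cutting off, such functions have $G(0)$ arbitrarily close to $\varphi_s(0)$. This gives the lower bound.

Conversely, rescaled admissible functions $G_n$ satisfy $\limsup_n\int_{|y|\ge t}G_n^2dm_n\le1$ for each $t>0$. Their Taylor remainders at $0$ are bounded on a fixed annulus, where the Gram matrices of the monomials under $m_n$ converge to a positive definite matrix. Hence the polynomials $J_0G_n$ are bounded.

By the Arzelà–Ascoli theorem, every subsequence of $(G_n)$ has a further subsequence converging locally uniformly to some $G\in\Sigma(s,1)$. Integrating over annuli that increase to $\mathbb R^d\setminus\{0\}$ gives $\int G^2\le1$. Therefore $G(0)\le\varphi_s(0)$. ∎
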